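\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\W}{\mathsf W}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\BL}{d_{\mathrm{BL}}}

\title{The Price of Continuity for $k$-Regime Risk Summaries:\\
Linear on the Line, Cubic in the Plane under Quadratic Loss}
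\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best approximation of a law by $k$ weighted levels can jump when the law
is perturbed. We determine how much accuracy must be given up to remove all
such jumps. The price of continuity is the infimal worst-case ratio between
the loss of a continuous summary with $K\ge k$ levels and the optimal
$k$-level loss. On the line it is exactly $\Lambda=K/(K-k+1)$, for every
finite convex loss that vanishes at zero and is positive elsewhere. For
$K=k$ it is therefore $k$. For the loss $\|u\|^p$, $p\ge1$, and $K=k$, it is
of order $k^{p+1}$ in every separable Banach space of dimension at least two.
Thus continuous $k$-means loses a cubic factor already in the plane. With
additional levels, the price in Euclidean space is of order $\Lambda^{p+1}$
for each fixed dimension $d\ge2$, and of order $k^p\Lambda$ when
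$d\ge\max\{2,K-k+1\}$. The vector upper bounds come from explicit summaries
that are locally H\"older in Wasserstein distance, and Lipschitz for $p=1$.
For Euclidean power losses, the lower bounds apply to every summary that can
be estimated uniformly consistently over laws on a ball.
\end{abstract}

\section{Introduction}\label{sec:intro}

A regime summary describes a loss distribution by a few representative levels
and their probabilities. It carries more information than one capital amount
and is still short enough to report. Since the underlying law is only
estimated, the report is of little use if an arbitrarily small revision of
the model can change it completely.

Let $X$ be a scalar or vector loss with law $\mu$, and let $G$ be a convex
penalty. The usual choice of $k$ levels solves
\begin{equation}\label{eq:Q}
 Q_k(\mu):=\inf_{a_1,\ldots,a_k}\E\Bigl[\min_{1\le j\le k}G(X-a_j)\Bigr].
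\end{equation}
This is optimal quantization \citep{GrafLuschgy}. Squared loss gives
$k$-means and absolute loss gives $k$-medians. Two-level versions have been
proposed as risk summaries by Faugeras and Pag\`es \citep{FaugerasPages} and
by Nistor and Popescu \citep{NPlog,NP}.

Our starting point is the stability analysis in \citep{NP}. For two scalar
regimes it proves outer stability of the set of optimal cutoffs. A selected
summary converges under further hypotheses, which include uniqueness of the
limiting cutoff. The wider literature has the same form. Consistency is
set-valued or assumes uniqueness \citep{Pollard,Jaffe}, quantitative
stability uses a margin condition \citep{Levrard,LeGouicParis}, and tied
optimizers cause instability under resampling \citep{BenDavid}. These
hypotheses concern the unknown law. We ask for a summary that is continuous
at \emph{every} law and whose loss is always at most $A\,Q_k(\mu)$. The
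question is how small $A$ can be.

Conflicts between continuity and accuracy are known in nonlinear
approximation \citep{DeVore,Kainen}. The closest notion in clustering is the
topological stability ratio for moving points, which is bounded by a constant
for the $k$-center problem \citep{Hoog}. There the centers need only be
continuous along one given trajectory. Also related are Lipschitz retractions
between spaces of finite sets with the Hausdorff metric
\citep{Kovalev,AkoforKovalev}, and randomized clustering algorithms with a
stable output distribution \citep{YoshidaIto}. To our knowledge, the growth
of the best factor for a single continuous rule on all laws has not been
determined before, in any dimension.

We determine it in every dimension. With $k$ reported levels, the infimal
factor is exactly $k$ on the line, for every loss considered in \citep{NP}.
For the loss $\|u\|^p$ in dimension at least two it is of order $k^{p+1}$,
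with constants depending only on $p$. The reason for the change is
topological: a continuous planar summary that reproduces all $k$-point laws
must send some $(k+1)$-point law on a circle to the center of that circle.
We also allow $K>k$ reported levels. In a fixed Euclidean dimension, $2k$
levels make the factor bounded in $k$. In contrast, no number of levels
chosen independently of the dimension brings it below order $k^p$.

Several ingredients are borrowed. Cells of equal distortion go back to Gersho
\citep{Gersho} and were studied for atomless scalar laws by Kreitmeier
\citep{Kreitmeier}. The $k$-point laws on a circle have the topology of a
sphere of dimension $2k-1$; see \citep{KallelKaroui}, and \citep{Adams} for
the use of trigonometric moments in Borsuk--Ulam arguments.
Noncontractibility of spaces of finitely supported laws is also a tool in
conformal geometry \citep{DjadliMalchiodi}. Our vector construction uses a
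variant of the facility-location radius of Mettu and Plaxton
\citep{MettuPlaxton}, the single-linkage ultrametric \citep{CarlssonMemoli},
and diagonally shifted grids \citep{Chan}.

Section~\ref{sec:framework} defines the price and states the results.
Section~\ref{sec:line} treats scalar losses. Section~\ref{sec:lower} proves
the vector lower bounds, and Section~\ref{sec:upper} constructs the vector
summaries. Section~\ref{sec:empirical} gives the statistical consequences,
and Section~\ref{sec:discussion} lists the limitations.

\section{Mathematical framework}\label{sec:framework}

\subsection{Losses and laws}

Let $E$ be a separable real Banach space, with open balls $B(x,r)$. Write
$\cP_k$ for the probability laws on $E$ with at most $k$ support points, and
$\BL$ for the bounded Lipschitz metric of weak convergence. The space $\R^d$
carries the Euclidean norm.

\begin{assumption}\label{ass:G}
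One of the following holds.
\begin{enumerate}[leftmargin=2.5em]
\item[(S)] $E=\R$, and $G$ is finite and convex, with $G(0)=0$ and $G(u)>0$
for $u\ne0$.
\item[(V)] $G(u)=\|u\|^p$ for some $1\le p<\infty$.
\end{enumerate}
\end{assumption}

As in \citep{NP}, fix $\eta>0$, put $\psi(x)=1+G((1+\eta)x)$, and let
$\cP_\psi$ be the laws that integrate $\psi$. Finite measures converge
\emph{$\psi$-weakly} if they converge weakly and their $\psi$-integrals
converge. For laws under (V), this is convergence in the Wasserstein distance
$\W_p$ \citep{Villani}.

\subsection{Summaries and their price}

The loss from reporting $\nu$ in place of $\mu$ is
\[
 \cC_G(\mu,\nu):=\inf\{\E\,G(X-Y):X\sim\mu,\ Y\sim\nu\}.
\]
Thus $Q_k(\mu)=\inf_{\nu\in\cP_k}\cC_G(\mu,\nu)$, and $\cC_G=\W_p^p$ under
(V). Throughout, $1\le k\le K$ and
\[
 s:=K-k+1,\qquad \Lambda:=K/s .
\]

\begin{definition}[Price of continuity]\label{def:price}
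A \emph{$K$-regime summary} is a map $T:\cP_\psi\to\cP_K$. It is
\emph{stable} if it is continuous from the $\psi$-weak topology to the weak
topology. It has \emph{factor} $A<\infty$ if
\[
 \cC_G(\mu,T\mu)\le A\,Q_k(\mu)\qquad\text{for all }\mu\in\cP_\psi .
\]
The \emph{price of continuity} $\Pi(k,K)$ is the infimum of the factors of
stable $K$-regime summaries.
\end{definition}

The output is a law, so its levels are unlabeled. They may merge, and a level
may disappear when its probability tends to zero. Under (V), a summary with
a finite factor satisfies $T\mu=\mu$ on $\cP_k$.

\subsection{Main results}

\begin{theorem}[Scalar losses]\label{thm:line}
Under (S),
\[
 \Pi(k,K)=\frac{K}{K-k+1}.
\]
The infimum is attained if $G$ is strictly convex and differentiable at zero.
\end{theorem}

\begin{theorem}[Vector losses]\label{thm:vector}
There is an absolute constant $C$ such that, under (V) with $\dim E\ge2$,
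\[
 (4\pi)^{-p}(k+1)^{p+1}\le\Pi(k,k)\le C^pk^{p+1}.
\]
\end{theorem}

\begin{theorem}[Additional regimes]\label{thm:extra}
There are absolute constants $c,C>0$ such that, under (V) with $E=\R^d$ and
$d\ge2$,
\begin{equation}\label{eq:extra}
 \Lambda\,\max\bigl\{1,\ c\min\{k,dk/s\}\bigr\}^p
 \le\Pi(k,K)\le
 \Lambda\,\bigl(C\min\{k,d^{5/2}\Lambda\}\bigr)^p .
\end{equation}
In particular, $\Pi(k,K)$ is of order $\Lambda^{p+1}$, with constants
depending only on $p$ and $d$. If $d\ge s$, it is of order $k^p\Lambda$, with
constants depending only on $p$.
\end{theorem}

The last two assertions follow from \eqref{eq:extra} and $\Lambda\le1+k/s$.
The upper bounds hold with a quantitative form of stability.

\begin{theorem}[Modulus of continuity]\label{thm:holder}
The upper bounds in Theorems~\ref{thm:vector} and \ref{thm:extra} are factors
of summaries that satisfy, for all $\mu,\nu\in\cP_\psi$,
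\begin{equation}\label{eq:holder}
 \W_p^p(T\mu,T\nu)\le
 C'\bigl(\W_p^p(\mu,\nu)+Q_k(\mu)^{1-1/p}\,\W_p(\mu,\nu)\bigr).
\end{equation}
Here $C'$ depends only on $k,p$ in the first case and on $k,K,p,d$ in the
second. For $p=1$ these summaries are Lipschitz.
\end{theorem}

\subsection{An equilibrium lemma}

Let $\Sigma_b=\{w\in[0,1]^b:\sum_iw_i=1\}$, and let $\pr$ be the Euclidean
projection onto $\Sigma_b$. We use the following standard fact.

\begin{lemma}\label{lem:equilibrium}
If $w=\pr(w-\varphi)$ for some $\varphi\in\R^b$, then
$\varphi_i=\min_j\varphi_j$ whenever $w_i>0$. For every continuous
$\varphi:\Sigma_b\to\R^b$, the equation $w=\pr(w-\varphi(w))$ has a solution.
\end{lemma}

\begin{proof}
The projection inequality gives
$\langle\varphi,w\rangle\le\langle\varphi,w'\rangle$ for all $w'\in\Sigma_b$,
which is the first claim. The second is Brouwer's theorem.
\end{proof}

\section{The exact price for scalar losses}\label{sec:line}

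\subsection{Regimes of equal loss}

Assume (S), with $G$ strictly convex for the moment. Let $q$ be the quantile
function of $\mu$. For a closed interval $I\subseteq[0,1]$ and
$\varepsilon\ge0$, put
\[
 V(I):=\min_{m\in\R}\int_IG(q(t)-m)\,dt,\qquad
 V_\varepsilon(I):=(1+\varepsilon|I|)\,V(I).
\]
We use Proposition~2.2 and Lemma~4.5 of \citep{NP}. For a nonzero
subprobability measure with finite $\psi$-moment, the one-level problem has a
unique minimizer. The minimum value is $\psi$-weakly continuous, and so is
the minimizer at nonzero measures. Write $m(I)$ for the minimizer when
$|I|>0$.

If $\mu_n\to\mu$ $\psi$-weakly, then $q_n\to q$ almost everywhere and
$\psi(q_n)\to\psi(q)$ in $L^1$. If also the endpoints of $I_n$ tend to those
of $I$, the images under $q_n$ of Lebesgue measure on $I_n$ converge
$\psi$-weakly. Hence $V(I)$ is jointly continuous in $\mu$ and the endpoints,
and so is $m(I)$ where $|I|>0$.

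Call a division of $[0,1]$ into consecutive, possibly degenerate, intervals
$I_1,\ldots,I_K$ \emph{balanced} if all $V_\varepsilon(I_j)$ are equal. For
such a division set
\begin{equation}\label{eq:balanced}
 T\mu:=\sum_{j:\,|I_j|>0}|I_j|\,\delta_{m(I_j)} .
\end{equation}

\begin{proposition}[Balanced summary]\label{prop:balanced}
Let $G$ be strictly convex. Suppose that $\varepsilon>0$, or that
$\varepsilon=0$ and $G$ is differentiable at zero. Then \eqref{eq:balanced}
defines a stable summary with factor $(1+\varepsilon)\Lambda$.
\end{proposition}

\begin{proof}
\emph{Existence.} Parametrize divisions by their lengths $w\in\Sigma_K$, and
apply Lemma~\ref{lem:equilibrium} to $\varphi_j=V_\varepsilon(I_j)$. Every
nondegenerate interval has the minimal value. A degenerate interval has value
zero, which is then minimal too.

\emph{Uniqueness of the output.} The function $V_\varepsilon$ is
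nondecreasing under inclusion. We claim that
\begin{equation}\label{eq:strict}
 I\subsetneq J,\quad V(I)>0\quad\Longrightarrow\quad
 V_\varepsilon(I)<V_\varepsilon(J).
\end{equation}
This is clear for $\varepsilon>0$. Let $\varepsilon=0$ and suppose
$V(I)=V(J)$. Then $m=m(J)$ equals $m(I)$, and $q=m$ almost everywhere on
$J\setminus I$. So $q-m$ has one sign on $I$, say $q\le m$, and is not almost
everywhere zero there. The right derivative of
$v\mapsto\int_IG(q-m+v)$ at zero is $\int_IG'_+(q-m)$. This is negative
because $G'(0)=0$, which contradicts the optimality of $m$.

Now take two different balanced divisions with endpoints $t_j$ and $t_j'$.
After interchanging them if necessary, there is a maximal run of indices
$i,\ldots,l$ on which $t_j<t_j'$. Then $I_i\subsetneq I_i'$ and
$I_{l+1}'\subsetneq I_{l+1}$. The two common values are therefore equal, and
by \eqref{eq:strict} they are zero. In that case both outputs equal $\mu$.

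\emph{Stability.} Let $\mu_n\to\mu$ $\psi$-weakly. Every subsequence of
balanced divisions has a convergent subsequence, and its limit is balanced
for $\mu$. The centers of intervals with positive limiting length converge,
and the other intervals carry vanishing mass. Hence $T\mu_n\to T\mu$ weakly.

\emph{Accuracy.} Let $v$ be the common value, and fix levels
$a_1<\cdots<a_k$. For $a<b$, convexity makes $G(x-a)-G(x-b)$ nondecreasing in
$x$. The smallest best level is therefore nondecreasing in $x$, and its
composition with $q$ has at most $k-1$ jumps. At least $s$ of the $K$
intervals contain no jump in their interior. Each of them contributes at
least $v/(1+\varepsilon)$ to the loss of these levels. Thus
$sv\le(1+\varepsilon)Q_k(\mu)$, whereas $\cC_G(\mu,T\mu)\le Kv$.
\end{proof}

\subsection{Competing rare losses}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
For a general $G$ satisfying (S), let
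\[
 H(u):=\int_0^uG'_+(t)\,\frac{|t|}{1+|t|}\,dt .
\]
The integrand is strictly increasing, so $H$ is strictly convex, and
$0\le H\le G$. The loss $G+\varepsilon H$ lies between $G$ and
$(1+\varepsilon)G$, and hence induces the same topology. Its balanced summary
has factor $(1+\varepsilon)^2\Lambda$ for $G$. Thus $\Pi(k,K)\le\Lambda$.
Under the two additional hypotheses, Proposition~\ref{prop:balanced} with
$\varepsilon=0$ gives the factor $\Lambda$ itself.

For the lower bound, fix $\varepsilon\in(0,1)$. For $t>0$, the set
\[
 U(t):=\{y:G(t-y)<(1-\varepsilon)G(t)\}
\]
is a bounded open interval. Its closure excludes zero, and it shrinks to zero
as $t\downarrow0$. Choose $t_1,\ldots,t_K>0$ successively so small that the
sets $U(t_i)$ are disjoint. Choose also an open interval $U_0\ni0$ disjoint
from all of them. For $w\in\Sigma_K$ and small $\tau>0$, let $\mu_w$ put mass
$\tau w_i/G(t_i)$ at $t_i$ and the remaining mass at zero. Using the level
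zero and the $k-1$ points $t_i$ with largest $w_i$ gives
\[
 Q_k(\mu_w)\le\tau s/K .
\]

Let $T$ be stable with factor $A$. If $\tau$ is small enough, every $T\mu_w$
has an atom in $U_0$, since otherwise the mass at zero would alone cost more
than $A\tau$. Some $U(t_i)$ therefore contains no atom of $T\mu_w$. The
continuous functions
\[
 \varphi_i(w):=\int\dist\bigl(y,U(t_i)^c\bigr)\,T\mu_w(dy)
\]
thus satisfy $\min_i\varphi_i(w)=0$ for every $w$. By
Lemma~\ref{lem:equilibrium}, there is a $w$ such that $U(t_i)$ contains no
reported level whenever $w_i>0$. For this $w$,
$\cC_G(\mu_w,T\mu_w)\ge(1-\varepsilon)\tau$. Hence
$A\ge(1-\varepsilon)\Lambda$.
\end{proof}

\section{Topological obstructions for vector losses}\label{sec:lower}

From now on (V) is in force. Lower bounds pass from one space to another as
follows. Suppose $\iota:E_0\to E$ and $\varpi:E\to E_0$ are bounded linear
maps with $\varpi\iota=\mathrm{id}$. Pushing laws forward by $\iota$ and
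summaries by $\varpi$ gives
\begin{equation}\label{eq:transfer}
 \Pi_{E_0}(k,K)\le(\|\iota\|\,\|\varpi\|)^p\,\Pi_E(k,K).
\end{equation}

\subsection{Forced collapse in the plane}

We need two facts about complex moments. The first follows from the
Vandermonde determinant.
\begin{enumerate}[leftmargin=3em]
\item[(M1)] If a finite nonnegative measure on $\CC$ has at most $q$ support
points and its moments of orders $1,\ldots,q$ vanish, then it is carried by
$\{0\}$.
\item[(M2)] (Carath\'eodory; see \citep[Section~4.1]{GrenanderSzego}.) For
each $u\in\CC^q$ there is a unique nonnegative measure $\alpha(u)$ on the
unit circle, with at most $q$ support points, such that
$\int\zeta^j\,d\alpha(u)=u_j$ for $1\le j\le q$.
\end{enumerate}
By (M1), the moment vector does not vanish on the compact set of laws on the
circle with at most $q$ support points. The total mass $|\alpha(u)|$ is
therefore comparable to $|u|$, with constants depending on $q$. Compactness
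and uniqueness then show that $\alpha$ is weakly continuous.

\begin{theorem}[Collapse to the center]\label{thm:collapse}
Let $T$ be a weakly continuous map from the laws on the unit circle with at
most $k+1$ support points to the laws on $\CC$ with at most $k$ support
points. Suppose $T\mu=\mu$ whenever $\mu$ has at most $k$ support points.
Then $T\mu=\delta_0$ for some $\mu$.
\end{theorem}

\begin{proof}
For $u\in\CC^k$, put $\mu_u=(\alpha(u)+\delta_1)/(|\alpha(u)|+1)$ and
\[
 f_j(u):=(|\alpha(u)|+1)\int\zeta^je^{1-|\zeta|^2}\,T\mu_u(d\zeta),
 \qquad 1\le j\le k .
\]
The integrands are bounded and Lipschitz, so $f$ is continuous. As
$|u|\to\infty$, the distance $\BL$ from $\mu_u$ to $\alpha(u)/|\alpha(u)|$
tends to zero. The latter law is fixed by $T$, and $T$ is uniformly
continuous on its compact domain. Hence $f(u)=u+o(|u|)$.

It follows that $u\mapsto u-f(u)$ maps a large closed ball into itself. By
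Brouwer's theorem, $f$ has a zero $u$. Applying (M1) to the measure
$e^{1-|\zeta|^2}\,T\mu_u(d\zeta)$ gives $T\mu_u=\delta_0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:vector}]
First let $E=\R^2$, and let $T$ be stable with factor $A$. Take $\mu$ from
Theorem~\ref{thm:collapse}, so that $\W_p^p(\mu,T\mu)=1$. Let $w_i$ be its
$k+1$ masses, and let $t_i$ be the length of the arc from the $i$th atom to
the next. Moving one atom to its successor and using the
arithmetic--geometric mean inequality gives
\[
 Q_k(\mu)\le\min_iw_it_i^p
 \le\frac1{k+1}\Bigl(\frac{2\pi}{k+1}\Bigr)^p .
\]
Thus $A\ge(2\pi)^{-p}(k+1)^{p+1}$. For general $E$, take an Auerbach basis of
a two-dimensional subspace and extend its coordinate functionals by the
Hahn--Banach theorem. This gives \eqref{eq:transfer} with $E_0=\R^2$ and
$\|\iota\|,\|\varpi\|\le\sqrt2$.
\end{proof}

\subsection{Several rotating circles}

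Additional levels remove the obstruction on one fixed circle. We restore it
by letting the plane of the circle rotate and by making several circles
compete for the additional levels. This requires Brouwer's theorem with
parameters. For Thom and Euler classes, see \citep{MilnorStasheff}.

\begin{lemma}\label{lem:bundle}
Let $\mathcal V,\mathcal W$ be oriented Euclidean vector bundles over a
closed manifold, and suppose the Euler class of $\mathcal W$ is nonzero. Let
$f:\mathcal V\to\mathcal V$ and $f':\mathcal V\to\mathcal W$ be continuous
maps covering the identity, with $f(v)=v+o(|v|)$ uniformly as
$|v|\to\infty$. Then $f$ and $f'$ have a common zero.
\end{lemma}

\begin{proof}
Choose a disk bundle $D\subset\mathcal V$ so large that
$\langle f(v),v\rangle>0$ on $\partial D$. The linear homotopy from $(f,f')$
to $v\mapsto(v,0)$ has no zero on $\partial D$. The two maps therefore pull
the Thom class of $\mathcal V\oplus\mathcal W$ back to the same element of
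$H^*(D,\partial D;\mathbb Z)$. For the second map, this element is the
product of the Thom class of $\mathcal V$ and the Euler class of
$\mathcal W$. It is nonzero by the Thom isomorphism. It would be zero if
$(f,f')$ avoided the zero section.
\end{proof}

We allow $\mathcal W$ to have rank zero, with Euler class $1$.

\begin{lemma}\label{lem:circle}
Let $q,n\ge1$. If a law $\mu$ on a unit circle has at most $q+n$ support
points, then
\[
 Q_q(\mu)\le\frac{6n}{q+n}\Bigl(\frac{12\pi}q\Bigr)^p .
\]
\end{lemma}

\begin{proof}
Put $N=q+n$. If $n>N/6$, use $q$ equally spaced levels. Otherwise add points
of mass zero to obtain $N$ points, and form $J=\lfloor N/2\rfloor\ge N/3$
disjoint pairs of consecutive points. At least $J/2\ge n$ pairs span an arc
of length at most $4\pi/J\le12\pi/N$. The $n$ lightest of these have total
mass at most $2n/J\le6n/N$. Merge each of those $n$ pairs.
\end{proof}

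\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:extra}]
Theorem~\ref{thm:line} and \eqref{eq:transfer} give $\Pi(k,K)\ge\Lambda$. Put
\[
 n:=\min\{\lfloor d/2\rfloor,s\},\qquad b:=\lceil s/n\rceil,\qquad
 M:=\min\{k,dk/s\}.
\]
Then $s\le bn\le2s$ and $n\ge\min\{d,s\}/3$, so $k/b\ge M/6$. If $b>k$, then
$M<6$ and the claim holds for $c\le1/6$. Otherwise write $k=k_1+\cdots+k_b$
with integers $k_i\ge k/(2b)$. These satisfy
\begin{equation}\label{eq:ki}
 k_i\ge\frac M{12},\qquad
 \frac{k_i+n}n\ge1+\frac k{4s}\ge\frac\Lambda4,\qquad
 \sum_{i=1}^b(k_i+n)>K .
\end{equation}
Let $T$ be stable with factor $A$.

\emph{The family of laws.} Regard $\CC^n$ as a subspace of $\R^d$, and fix
points $o_1,\ldots,o_b$ at mutual distances at least $4$. A unit vector
$z\in\CC^n$ determines the law
\[
 \gamma(z):=\sum_{l:\,z_l\ne0}|z_l|^2\,\delta_{\bar z_l/|z_l|}
\]
on the unit circle. It is continuous in $z$ and has at most $n$ support
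points. Our parameters are unit vectors $z^i\in\CC^n$, vectors
$u^i\in\CC^{k_i}$ for $1\le i\le b$, and a vector $y\in\R^b$. Put $w=\pr(y)$.
Push the measure
\[
 \alpha(u^i)+w_i\gamma(z^i)
\]
forward by $\zeta\mapsto o_i+\zeta z^i$, and call the image of the unit
circle $S_i$. Add these $b$ measures and divide by their total mass
$Z=1+\sum_i|\alpha(u^i)|$. Denote the resulting law by $\mu$.

\emph{The test functions.} For $x\in\R^d$, let $\zeta_i(x)z^i$ be the
orthogonal projection of $x-o_i$ onto the real plane $\CC z^i$. Let $\nu_i$
be the image under $\zeta_i$ of the measure
\[
 \min\{1,(2-|x-o_i|)_+\}\,T\mu(dx).
\]
Define
\[
 U_{ij}:=Z\int\zeta^j\,\nu_i(d\zeta)\quad(1\le j<k_i+n),\qquad
 \varphi_i:=\int\prod_{l<l'}|\zeta_l-\zeta_{l'}|\;
 d\nu_i^{\otimes(k_i+n)} .
\]
These are continuous in the parameters. The function $\varphi_i$ is bounded,
and it is positive exactly when $\nu_i$ has at least $k_i+n$ atoms. The balls
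$B(o_i,2)$ are disjoint, so the last inequality in \eqref{eq:ki} gives
$\min_i\varphi_i=0$ everywhere.

All the laws $\mu$ are carried by one compact set, and $T$ is uniformly
continuous on the laws carried by that set. Deleting the terms
$w_i\gamma(z^i)$ and renormalizing gives a law in $\cP_k$, which $T$ fixes.
It lies within $O(1/|u|)$ of $\mu$ in total variation, where
$u=(u^1,\ldots,u^b)$. As in Theorem~\ref{thm:collapse},
\begin{equation}\label{eq:asymptotic}
 U_{ij}=u^i_j+o(|u|)\qquad(j\le k_i)
\end{equation}
as $|u|\to\infty$, uniformly in the other parameters.

\emph{A common zero.} For $|\omega|=1$, replace $z^i$ by $\omega z^i$ and
each $u^i_j$ by $\omega^{-j}u^i_j$. This leaves $\mu$ and $\varphi$
unchanged, and it multiplies $U_{ij}$ by $\omega^{-j}$. Let $\mathcal L_i$ be
the complex line bundle over $(\CC P^{n-1})^b$ associated with the character
$\omega^{-1}$ of the $i$th circle action. Put
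\[
 \mathcal V:=\R^b\oplus\bigoplus_i\bigoplus_{j=1}^{k_i}\mathcal L_i^{\otimes j},
 \qquad
 \mathcal W:=\bigoplus_i\bigoplus_{j=k_i+1}^{k_i+n-1}\mathcal L_i^{\otimes j}.
\]
The parameter space modulo these actions is $\mathcal V$, and
\[
 f:=\bigl(y-w+\varphi,\ (U_{ij})_{j\le k_i}\bigr),\qquad
 f':=(U_{ij})_{j>k_i}
\]
define maps into $\mathcal V$ and $\mathcal W$. By \eqref{eq:asymptotic} and
the bound $|U_{ij}|\le2^jZ$, we have $f(v)=v+o(|v|)$. The Euler class of
$\mathcal W$ is
\[
 \prod_{i=1}^b\frac{(k_i+n-1)!}{k_i!}\,c_1(\mathcal L_i)^{n-1},
\]
a nonzero multiple of the top generator. Lemma~\ref{lem:bundle} gives
parameters at which all $U_{ij}$ vanish and $w=\pr(w-\varphi)$.

\emph{Comparison of losses.} Fix these parameters, and suppose $w_i>0$.
Lemma~\ref{lem:equilibrium} gives $\varphi_i=0$, so $\nu_i$ has at most
$k_i+n-1$ atoms. By (M1) it is carried by $\{0\}$. Every atom $x$ of $T\mu$
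therefore satisfies $|x-o_i|\ge2$ or $\zeta_i(x)=0$. In both cases
$\dist(x,S_i)\ge1$. Hence
\[
 \W_p^p(\mu,T\mu)\ge\beta:=\sum_{i:\,w_i>0}\mu(S_i)>0 .
\]
To bound $Q_k(\mu)$, use $k_i$ levels for $S_i$. If $w_i=0$, this circle has
at most $k_i$ atoms and costs nothing. On the remaining circles,
Lemma~\ref{lem:circle} and \eqref{eq:ki} give
\[
 Q_k(\mu)\le\beta\,\frac{24}\Lambda\Bigl(\frac{144\pi}M\Bigr)^p .
\]
Thus $A\ge\Lambda(cM)^p$ with $c=10^{-5}$.
\end{proof}

\section{Construction of stable vector summaries}\label{sec:upper}

It suffices to treat $K\le2k-1$, that is, $s\le k$. For larger $K$ we use the
summary with $2k-1$ levels. Since $1\le\Lambda<2$ for $K\ge2k-1$, only the
absolute constant changes.

Write $e=e(\mu):=Q_k(\mu)^{1/p}$. This is the $\W_p$-distance from $\mu$ to
$\cP_k$, so it is $1$-Lipschitz. If $e=0$, then $\mu\in\cP_k$ and we set
$T\mu=\mu$. Assume $e>0$. The construction uses the optimal value but never
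selects an optimizer. It has two versions, distinguished by integers
$\sigma$ and $m$:
\begin{enumerate}[leftmargin=2.5em]
\item[(A)] in any $E$, take $\sigma=s$ and $m=K$;
\item[(B)] in $\R^d$, take $\sigma=\lceil s/2\rceil$ and
$m=\lceil36d\Lambda\rceil$.
\end{enumerate}
In both versions put
\[
 a:=e\,\sigma^{-1/p},\qquad P:=k+\sigma-1\le K,\qquad L:=1000\,m .
\]

\subsection{A local length scale}

The function
\[
 N_x(t):=\bigl\|(t-\|x-\cdot\|)_+\bigr\|_{L^p(\mu)},\qquad t\ge0,
\]
is continuous, unbounded, and strictly increasing where it is positive.
Define $r(x)$ by $N_x(r(x))=a$. Call $B(x,2r(x))$ a \emph{test ball}.

\begin{lemma}[Properties of the radius]\label{lem:radius}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The function $r$ is $1$-Lipschitz, $r\ge a$, and
$r(x)^p\mu(B(x,r(x)))\ge a^p$.
\item At most $P$ test balls can be pairwise disjoint.
\item $\|r\|_{L^p(\mu)}\le3(k/\sigma)^{1/p}e$.
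\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $N_{x'}(t+\|x-x'\|)\ge N_x(t)$ and
$N_x(t)^p\le t^p\mu(B(x,t))$.

For (ii), suppose there are $k+\sigma$ disjoint test balls, with centers
$x_i$. By (i),
\[
 J_i:=\int_{B(x_i,r(x_i))}\bigl(2r(x_i)-\|y-x_i\|\bigr)^p\,\mu(dy)>a^p .
\]
Any $k$ levels leave at least $\sigma$ of these balls empty, and an empty
$i$th ball contributes at least $J_i$ to the loss. Therefore
$e^p\ge\sigma\min_iJ_i>\sigma a^p=e^p$, a contradiction.

For (iii), take any $k$ levels $a_j$ and a nearest-level partition. Let $w_j$
be the mass of the $j$th cell and $e_j^p$ its loss. Minkowski's inequality on
that cell gives $r(a_j)w_j^{1/p}\le a+e_j$. Since
$r(x)\le\|x-a_j\|+r(a_j)$,
\[
 \|r\|_{L^p(\mu)}\le2\Bigl(\sum_je_j^p\Bigr)^{1/p}+k^{1/p}a .
\]
Take the infimum over the levels and use $\sigma\le k$.
\end{proof}

We replace $r$ by a slowly varying minorant and set
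\[
 \rho(x):=\inf_{y\in E}\Bigl\{r(y)+\frac{\|x-y\|}L\Bigr\},\qquad
 g:=\frac r\rho,\qquad
 \bar\mu(dy):=\Bigl(\frac{\rho(y)}a\Bigr)^p\mu(dy).
\]
Then $\rho$ is $1/L$-Lipschitz, $a\le\rho\le r$, and $\bar\mu(E)\le3^pk$. The
summary will first move all mass to the set $\{g<4\}$ and then merge linked
points of that set.

\subsection{Links and averaging kernels}

Define
\[
 \ell(y,z):=\max\Bigl\{g(y),\,g(z),\,
 \frac{\|y-z\|}{2\rho(y)+2\rho(z)}\Bigr\},\qquad
 h(y,z):=\inf\max_{1\le i\le N}\ell(u_{i-1},u_i),
\]
where the infimum runs over all finite chains $y=u_0,\ldots,u_N=z$ in $E$
with $N\ge1$. The function $h$ is symmetric, and concatenation of chains
gives
\begin{equation}\label{eq:ultra}
 h(y,z)\le\max\{h(y,y'),h(y',z)\}.
\end{equation}

\begin{lemma}[Long chains use many test balls]\label{lem:chain}
If $h(y,z)<13$ and $\|y-z\|\ge L\rho(y)/5$, then $B(y,L\rho(y)/2)$ contains
$m+1$ pairwise disjoint test balls.
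\end{lemma}

\begin{proof}
Write $\rho_0=\rho(y)$, and take a chain from $y$ to $z$ whose links all have
$\ell<13$. Consecutive points $u,v$ satisfy
$\|u-v\|<52\rho(u)+26\|u-v\|/L$, so $\|u-v\|<54\rho(u)$. On $B(y,L\rho_0/2)$
we have $\rho\le3\rho_0/2$. A step starting there is therefore shorter than
$100\rho_0$, and a chain point there has $2r(u)<26\rho(u)<50\rho_0$.

The chain reaches distance $200m\rho_0$ from $y$. For $j=0,\ldots,m$, select
its first point at distance at least $200j\rho_0$. That distance is less than
$(200j+100)\rho_0$. The selected test balls are disjoint and lie in
$B(y,(200m+150)\rho_0)\subseteq B(y,L\rho_0/2)$.
\end{proof}

Let $\chi_j(t):=\min\{1,(j+1-t)_+\}$, which equals $1$ for $t\le j$ and $0$
for $t\ge j+1$. With $D(y,z):=\|y-z\|/(L\rho(y))$, put
\begin{align*}
 \theta(x,y)&:=\chi_2(D(x,y))\,\chi_3(g(y)),\\
 \kappa(y,z)&:=\chi_1(D(y,z))\,\chi_{11}(h(y,z)),\\
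 \lambda(y)&:=\sup_{z\in E}\bigl[1-\chi_1(5D(y,z))\bigr]\,\chi_{12}(h(y,z)).
\end{align*}
The kernel $\theta$ moves mass to $\{g<4\}$, the kernel $\kappa$ averages
over linked points, and $\lambda$ detects long chains. All three are
continuous; see \eqref{eq:kernels} below.

\begin{lemma}[Positive denominators]\label{lem:denominators}
For every $x$, and for every $y$ with $g(y)\le5$,
\[
 \int\theta(x,z)\,\bar\mu(dz)\ge6^{-p},\qquad
 \int\kappa(y,z)\,\bar\mu(dz)\ge6^{-p}.
\]
\end{lemma}

\begin{proof}
Choose $v$ with $r(v)+\|x-v\|/L\le\rho(x)+a/10$. Then
$\rho(v)\ge r(v)-a/10\ge0.9\,r(v)$. For $z\in B(v,r(v))$ we obtain
\[
 \rho(z)\ge0.8\,r(v),\qquad r(z)\le2r(v),\qquad D(x,z)\le1.1 .
\]
Hence $\theta(x,z)=1$ on this ball. Its $\bar\mu$-mass is at least $0.8^p$ by
Lemma~\ref{lem:radius}(i).

If $g(y)\le5$ and $z\in B(y,r(y))$, then
$\rho(z)\ge(1-5/L)\rho(y)\ge2r(y)/11$. So $g(z)\le11$, $\ell(y,z)\le11$, and
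$D(y,z)\le1$. Hence $\kappa(y,z)=1$ on a ball of $\bar\mu$-mass at least
$(2/11)^p$.
\end{proof}

For $g(y)\le5$ we can now define the candidate level
\[
 F(y):=\frac{\int z\,\kappa(y,z)\,\bar\mu(dz)}{\int\kappa(y,z)\,\bar\mu(dz)}.
\]
It satisfies $\|F(y)-y\|\le2L\rho(y)$.

\begin{lemma}[Number of candidate levels]\label{lem:F}
The map $F$ takes at most $P$ values on $\{g<4,\ \lambda<1\}$.
\end{lemma}

\begin{proof}
If $\lambda(y)<1$ and $h(y,z)\le12$, then $D(y,z)<2/5$. Thus
$\kappa(y,\cdot)=\chi_{11}(h(y,\cdot))$ for $y$ in the stated set. If two of
its points have $h(y,y')\le11$, then \eqref{eq:ultra} shows that their
kernels coincide, so $F(y)=F(y')$. Points with different values therefore
have $\ell(y,y')>11$. Since $g<4$ at both points,
\[
 \|y-y'\|>22\bigl(\rho(y)+\rho(y')\bigr)>2r(y)+2r(y').
\]
Their test balls are disjoint, and Lemma~\ref{lem:radius}(ii) applies.
\end{proof}

In version (A), we have $m=P$. Lemmas~\ref{lem:radius}(ii) and
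\ref{lem:chain} then give $\lambda\equiv0$.

\subsection{A grid for the long chains}

This subsection concerns version (B). For $j\in\mathbb Z$ and $0\le i\le d$,
tile $\R^d$ by the lattice cubes of side $4(d+1)2^j$, translated by
$4i2^j(1,\ldots,1)$. At a fixed $j$, each coordinate of a point is at
distance less than $2^{j+1}$ from the walls of at most one tiling. So in at
least one of the $d+1$ tilings, the point is at distance at least $2^{j+1}$
from every wall.

Given $y$, put $t=12L\rho(y)$. To the center of each cube $I$ of scale $j$,
in each tiling, assign the weight
\begin{equation}\label{eq:grid}
 \bigl(1-|j-\log_2t|\bigr)_+\,\bigl(2^{-j}\dist(y,I^c)-1\bigr)_+ .
\end{equation}
At most $2(d+1)$ weights are positive, and their sum is at least $1$. Let
$\Gamma(y)$ be the law obtained by normalizing them. Only scales with
$t/2<2^j<2t$ occur, so $\Gamma(y)$ is supported within $96\,d^{3/2}L\rho(y)$
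of $y$.

\begin{lemma}[Number of grid levels]\label{lem:grid}
The laws $\Gamma(y)$ with $\lambda(y)>0$ have at most $s/3$ support points in
total.
\end{lemma}

\begin{proof}
Choose a maximal family of points $y_l$ with $\lambda(y_l)>0$ whose balls
$B(y_l,L\rho(y_l)/2)$ are disjoint. By Lemmas~\ref{lem:radius}(ii) and
\ref{lem:chain}, it has at most $P/(m+1)$ members. If $\lambda(y)>0$,
maximality gives an $l$ with $\|y-y_l\|<L(\rho(y)+\rho(y_l))/2$. Since $\rho$
is $1/L$-Lipschitz,
\[
 \rho(y_l)/3<\rho(y)<3\rho(y_l),\qquad \|y-y_l\|<2L\rho(y_l).
\]
The points attached to one $y_l$ thus use only scales with
$2L\rho(y_l)<2^j<72L\rho(y_l)$. There are at most six such scales, and at
each of them these points are less than $2^{j+1}$ apart. Points that give
positive weight to different cubes of one tiling are more than $2^{j+1}$
apart. Hence each $y_l$ accounts for at most $6(d+1)$ centers. The total is
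at most $12dK/m\le s/3$.
\end{proof}

\subsection{The summary}

For $g(y)\le5$, let
\[
 S(y):=(1-\lambda(y))\,\delta_{F(y)}+\lambda(y)\,\Gamma(y),
\]
where the second term is absent in version (A). Define
\begin{equation}\label{eq:summary}
 R(x):=\frac{\int S(y)\,\theta(x,y)\,\bar\mu(dy)}{\int\theta(x,y)\,\bar\mu(dy)},
 \qquad T\mu:=\int R(x)\,\mu(dx).
\end{equation}

\begin{proposition}[Stability of the construction]\label{prop:stability}
Both versions of \eqref{eq:summary} satisfy \eqref{eq:holder}. The constant
depends only on $k,K,p$ in version (A), and also on $d$ in version (B).
\end{proposition}

\noindent The proof is given in Appendix~\ref{app:stability}.

\begin{proof}[Proof of the upper bounds and of Theorem~\ref{thm:holder}]
The kernel $\theta(x,\cdot)$ vanishes outside $\{g<4\}$. By
Lemmas~\ref{lem:F} and \ref{lem:grid}, $T\mu$ has at most $P=K$ atoms in
version (A). In version (B) it has at most
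$k+\lceil s/2\rceil-1+\lfloor s/3\rfloor\le K$ atoms.

If $\theta(x,y)>0$, then $\|x-y\|<3L\rho(x)$ and $\rho(y)\le4\rho(x)$. So
$R(x)$ is supported within distance
\begin{equation}\label{eq:range}
 11L\rho(x)\quad\text{in version (A)},\qquad
 400\,d^{3/2}L\rho(x)\quad\text{in version (B)}
\end{equation}
of $x$. Lemma~\ref{lem:radius}(iii) and $k/\sigma\le2\Lambda$ give
$\|\rho\|_{L^p(\mu)}^p\le6^p\Lambda\,Q_k(\mu)$. The two versions therefore
have factors $(Ck)^p\Lambda$ and $(Cd^{5/2}\Lambda)^p\Lambda$, with $C$
absolute. Both are stable by Proposition~\ref{prop:stability}. Use (A) for
Theorem~\ref{thm:vector}, and the version with the smaller bound for
Theorem~\ref{thm:extra}.
\end{proof}

\section{Empirical approximation}\label{sec:empirical}

Continuity may appear to be a modeling preference. The same lower bounds,
however, follow from a statistical requirement. Assume (V) with $E=\R^d$ and
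$d\ge1$. Let $\mathcal B_t$ be the set of laws on the closed ball of radius
$t$ about the origin.

\begin{definition}
A summary $T$ is \emph{uniformly estimable} if, for every $t$, there are
estimators $\widehat T_N$ based on $N$ independent observations from $\mu$
such that
\[
 \sup_{\mu\in\mathcal B_t}
 \mathbb P_\mu\bigl(\BL(\widehat T_N,T\mu)>\varepsilon\bigr)\longrightarrow0
 \qquad\text{for every }\varepsilon>0 .
\]
\end{definition}

\begin{theorem}[The price of uniform consistency]\label{thm:empirical}
Every stable summary is uniformly estimable. Conversely, let $T$ be a
uniformly estimable $K$-regime summary with factor $A$. Then $A\ge\Lambda$,
and for $d\ge2$, $A$ is at least the lower bound in \eqref{eq:extra}.
\end{theorem}

\begin{proof}
A stable $T$ is uniformly continuous on the compact set $\mathcal B_t$. The
empirical law $\widehat\mu_N$ converges to $\mu$ in probability in the metric
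$\BL$, uniformly over this set. So $T\widehat\mu_N$ is a suitable estimator.

For the converse, fix $t$ and $\varepsilon$, and choose $N$ with error
probability below $1/3$. If $\mu,\nu\in\mathcal B_t$ have total variation
distance below $1/(3N)$, their $N$-fold products have distance below $1/3$.
With positive probability under $\mu$, the estimator is then within
$\varepsilon$ of both $T\mu$ and $T\nu$. Thus $T$ is continuous on each
$\mathcal B_t$ from total variation to $\BL$.

Fix $\xi\in(0,1)$. Let $\mu^\xi$ be the law of $X+\xi e(\mu)U$, where
$X\sim\mu$ and $U$ is independent and uniform on the unit ball. Put
$T'\mu=T\mu^\xi$. Since $e$ is $1$-Lipschitz,
\[
 \W_p(\mu,T'\mu)\le\bigl(\xi+(1+\xi)A^{1/p}\bigr)\,e(\mu).
\]
This inequality makes $T'$ continuous at every law with $e(\mu)=0$. Suppose
instead that $\mu_n\to\mu$ weakly in $\mathcal B_t$ and $e(\mu)>0$. The
densities of $\mu_n^\xi\in\mathcal B_{2t}$ converge almost everywhere to that
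of $\mu^\xi$. Scheff\'e's lemma gives convergence in total variation, so
$T'\mu_n\to T'\mu$.

Hence $T'$ is weakly continuous on every $\mathcal B_t$. Each lower-bound
argument in Sections~\ref{sec:line} and \ref{sec:lower} uses only laws in one
such set, so it applies to $T'$. Let $\xi\downarrow0$.
\end{proof}

Theorem~\ref{thm:holder} also converts any rate for
$\W_p(\widehat\mu_N,\mu)$ into a rate for the reported law. No uniqueness,
margin, or atom-free hypothesis is needed.

\section{Discussion}\label{sec:discussion}

For scalar losses, continuity has a simple recipe and an exact cost: give
every regime the same share of the loss. With two regimes and quadratic or
expectile loss, the resulting summary is stable at every law and incurs at
most twice the optimal loss. No stable two-regime summary has a better
guarantee. Unlike the optimizers in \citep{NP}, the balanced summary may
divide a boundary atom between adjacent regimes. Reassigning each outcome to
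its best reported level can only lower the loss, although the reassigned
probabilities need not be continuous.

For vector losses, a second dimension already produces the full factor
$k^{p+1}$. The matching summary, version (A), uses only the norm and
averaging. It therefore commutes with translations, positive scalings, and
surjective linear isometries. Version (B) uses a fixed grid, and we do not
claim these symmetries for it.

The results concern deterministic summaries in the worst case, and the
absolute constants are far from optimal. In the vector case we treat only
power losses. One gap in the orders remains. For $2\le d<K-k+1$, the two
sides of \eqref{eq:extra} contain different powers of $d$, and we have not
determined the exact dependence on the dimension in that range.

\appendix
\section{Deferred proof}\label{app:stability}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
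Constants $C$ and $O(\cdot)$ may depend on the stated parameters, and $c>0$
is a sufficiently small constant of the same kind. Unprimed objects are built
from $\mu$ and primed objects from $\nu$. Let $\delta=\W_p(\mu,\nu)$.

If $\delta\ge ce/2$, then \eqref{eq:range}, Lemma~\ref{lem:radius}(iii), and
$e'\le e+\delta$ give
\[
 \W_p(T\mu,T\nu)\le Ce+\delta+Ce'\le C\delta .
\]
This covers $e=0$. From now on assume $\varepsilon:=\delta/e<c/2$. Let
$(X,Y)$ be an optimal coupling of $\mu$ and $\nu$.

\emph{Step 1: scales and kernels.} We have $a'/a=1+O(\varepsilon)$ and
$\delta\le k\varepsilon a$. Minkowski's inequality gives
$|N_x(t)-N_x'(t)|\le\delta$. Also $N_x(bt)\ge bN_x(t)$ for $b\ge1$, and
likewise for $N_x'$. It follows that $r'/r=1+O(\varepsilon)$ uniformly on
$E$. The same is then true of $\rho'/\rho$. Put
\[
 \Delta(y,y'):=\varepsilon+\|y-y'\|/\rho(y).
\]
If $\Delta(y,y')\le c$, the Lipschitz bounds on $r$ and $\rho$ show that
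$r'(y')/r(y)$, $\rho'(y')/\rho(y)$, and $g'(y')/g(y)$ are all
$1+O(\Delta(y,y'))$. If also $\Delta(z,z')\le c$, then each of
\[
 \frac{\ell'(y',z')}{\ell(y,z)},\qquad
 \frac{h'(y',z')}{h(y,z)},\qquad
 \frac{1+D'(y',z')}{1+D(y,z)}
\]
equals $1+O(\Delta(y,y')+\Delta(z,z'))$. The first estimate uses $\ell\ge1$.
The second follows from it by moving the endpoints of a chain and keeping its
interior points. The third uses $\rho(z)\le(1+D(y,z))\rho(y)$.

Each $\chi_j(t)$ is Lipschitz as a function of $\log(1+t)$. Therefore
\begin{equation}\label{eq:kernels}
\begin{aligned}
 |\theta(y,z)-\theta'(y',z')|+|\kappa(y,z)-\kappa'(y',z')|
   &\le C\bigl(\Delta(y,y')+\Delta(z,z')\bigr),\\
 |\lambda(y)-\lambda'(y')|&\le C\Delta(y,y').
\end{aligned}
\end{equation}
These functions are bounded, so the estimates hold for all arguments. In
version (B), the weights \eqref{eq:grid} show in the same way that
$\Gamma(y)$ and $\Gamma'(y')$ are within $C\Delta(y,y')$ in total variation.

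\emph{Step 2: integrals.} Let $f,f'$ be measurable functions with values in
$\R$ or $E$, bounded by $C$, and let $\xi\ge0$. Suppose that
\begin{equation}\label{eq:close}
 \|f(z)-f'(z')\|\le C\bigl(\xi+\Delta(z,z')\bigr)
\end{equation}
whenever $\Delta(z,z')\le c$, and hence for all $z,z'$. We claim that
\begin{equation}\label{eq:integrals}
 \Bigl\|\int f\,d\bar\mu-\int f'\,d\bar\nu\Bigr\|\le C(\xi+\varepsilon).
\end{equation}
Write $H=\|X-Y\|$. Since $|\rho'(Y)-\rho(X)|\le C(\varepsilon\rho(X)+H)$,
\[
 \Bigl\|\frac{\rho(X)^p}{a^p}f(X)-\frac{\rho'(Y)^p}{(a')^p}f'(Y)\Bigr\|
 \le\frac C{a^p}\Bigl((\xi+\varepsilon)\rho(X)^p+\rho(X)^{p-1}H+H^p\Bigr).
\]
Now $\|\rho(X)\|_{L^p}\le Ca$ and $\|H\|_{L^p}\le C\varepsilon a$. Taking
expectations and applying H\"older's inequality proves \eqref{eq:integrals}.

\emph{Step 3: the candidate levels.} Suppose that $\xi=\Delta(y,y')\le c$ and
that one of $g(y),g'(y')$ is less than $4$. Then both are at most $5$. Take
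\[
 f(z)=\kappa(y,z)\,\frac{z-y}{\rho(y)},\qquad
 f'(z')=\kappa'(y',z')\,\frac{z'-y}{\rho(y)} .
\]
These functions are bounded. If $\Delta(z,z')\le c$ and one of the two kernel
values is nonzero, then $\|z-y\|$, $\|z'-y\|$, and $\rho(z)$ are at most
$C\rho(y)$. So \eqref{eq:kernels} gives \eqref{eq:close}. Apply
\eqref{eq:integrals} to $f,f'$ and to the kernels themselves. By
Lemma~\ref{lem:denominators}, $\|F(y)-F'(y')\|\le C\rho(y)\xi$. Both $S(y)$
and $S'(y')$ are supported within $C\rho(y)$ of $y$, so Step 1 now yields
\begin{equation}\label{eq:S}
 \W_1\bigl(S(y),S'(y')\bigr)\le C\rho(y)\,\Delta(y,y').
\end{equation}

\emph{Step 4: the assignment kernel.} Suppose $\xi=\Delta(x,x')\le c$. Let
$u$ be $1$-Lipschitz with $u(x)=0$, and take
\[
 f(y)=\frac{\theta(x,y)}{\rho(x)}\int u\,dS(y),\qquad
 f'(y')=\frac{\theta'(x',y')}{\rho(x)}\int u\,dS'(y'),
\]
with value zero where the kernel vanishes. These functions are bounded.
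Suppose that $\Delta(y,y')\le c$ and that one of the two kernel values is
nonzero. Then \eqref{eq:S} applies, and $\|y-x\|$ and $\rho(y)$ are at most
$C\rho(x)$. So \eqref{eq:close} holds again. By \eqref{eq:integrals},
Lemma~\ref{lem:denominators}, and Kantorovich--Rubinstein duality,
\[
 \W_1\bigl(R(x),R'(x')\bigr)\le C\rho(x)\,\Delta(x,x').
\]
Both laws are supported within $C\rho(x)$ of $x$, so
\[
 \W_p^p\bigl(R(x),R'(x')\bigr)
 \le C\bigl(\varepsilon\rho(x)^p+\rho(x)^{p-1}\|x-x'\|\bigr).
\]
If instead $\Delta(x,x')>c$, then $\rho(x)+\rho'(x')\le C\|x-x'\|$. In that
case \eqref{eq:range} bounds the same quantity by $C\|x-x'\|^p$.

Finally, convexity of the optimal transport cost under mixtures
\citep[Theorem~4.8]{Villani} and H\"older's inequality give
\[
 \W_p^p(T\mu,T\nu)\le\E\,\W_p^p\bigl(R(X),R'(Y)\bigr)
 \le C\bigl(\varepsilon e^p+e^{p-1}\delta+\delta^p\bigr).
\]
Since $\varepsilon e^p=e^{p-1}\delta$, this is \eqref{eq:holder}.
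\end{proof}

\begingroup\small
\begin{thebibliography}{99}

\bibitem{Adams} H.~Adams, J.~Bush, and F.~Frick. Metric thickenings,
Borsuk--Ulam theorems, and orbitopes. \emph{Mathematika}, 66:79--102, 2020.

\bibitem{AkoforKovalev} E.~Akofor and L.~V. Kovalev. Growth rate of Lipschitz
constants for retractions between finite subset spaces. \emph{Studia Math.},
260:317--326, 2021.

\bibitem{BenDavid} S.~Ben-David, D.~P\'al, and H.~U. Simon. Stability of
$k$-means clustering. In \emph{Proceedings of COLT}, 2007.

\bibitem{CarlssonMemoli} G.~Carlsson and F.~M\'emoli. Characterization,
stability and convergence of hierarchical clustering methods. \emph{J. Mach.
Learn. Res.}, 11:1425--1470, 2010.

\bibitem{Chan} T.~M. Chan. Approximate nearest neighbor queries revisited.
\emph{Discrete Comput. Geom.}, 20:359--373, 1998.

\bibitem{DeVore} R.~A. DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear
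approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.

\bibitem{DjadliMalchiodi} Z.~Djadli and A.~Malchiodi. Existence of conformal
metrics with constant $Q$-curvature. \emph{Ann. of Math.}, 168:813--858,
2008.

\bibitem{FaugerasPages} O.~P. Faugeras and G.~Pag\`es. Risk quantization by
magnitude and propensity. \emph{Insurance Math. Econom.}, 116:134--147, 2024.

\bibitem{Gersho} A.~Gersho. Asymptotically optimal block quantization.
\emph{IEEE Trans. Inform. Theory}, 25:373--380, 1979.

\bibitem{GrafLuschgy} S.~Graf and H.~Luschgy. \emph{Foundations of
Quantization for Probability Distributions}. Springer, 2000.

\bibitem{GrenanderSzego} U.~Grenander and G.~Szeg\H{o}. \emph{Toeplitz Forms
and Their Applications}. University of California Press, 1958.

\bibitem{Hoog} I.~van der Hoog, M.~van Kreveld, W.~Meulemans, K.~Verbeek, and
J.~Wulms. Topological stability of kinetic $k$-centers. \emph{Theoret.
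Comput. Sci.}, 866:145--159, 2021.

\bibitem{Jaffe} A.~Q. Jaffe. Asymptotic theory of geometric and adaptive
$k$-means clustering. \emph{Ann. Statist.}, 53:1559--1586, 2025.

\bibitem{Kainen} P.~C. Kainen, V.~K\r{u}rkov\'a, and A.~Vogt. Approximation
by neural networks is not continuous. \emph{Neurocomputing}, 29:47--56, 1999.

\bibitem{KallelKaroui} S.~Kallel and R.~Karoui. Symmetric joins and weighted
barycenters. \emph{Adv. Nonlinear Stud.}, 11:117--143, 2011.

\bibitem{Kovalev} L.~V. Kovalev. Lipschitz retraction of finite subsets of
Hilbert spaces. \emph{Bull. Aust. Math. Soc.}, 93:146--151, 2016.

\bibitem{Kreitmeier} W.~Kreitmeier. Asymptotic optimality of scalar Gersho
quantizers. \emph{Constr. Approx.}, 38:365--396, 2013.

\bibitem{LeGouicParis} T.~Le~Gouic and Q.~Paris. A notion of stability for
$k$-means clustering. arXiv:1801.09419, 2018.

\bibitem{Levrard} C.~Levrard. Nonasymptotic bounds for vector quantization in
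Hilbert spaces. \emph{Ann. Statist.}, 43:592--619, 2015.

\bibitem{MettuPlaxton} R.~R. Mettu and C.~G. Plaxton. The online median
problem. \emph{SIAM J. Comput.}, 32:816--832, 2003.

\bibitem{MilnorStasheff} J.~W. Milnor and J.~D. Stasheff.
\emph{Characteristic Classes}. Princeton University Press, 1974.

\bibitem{NPlog} M.-A. Nistor and I.~Popescu. A property of log-concave and
weakly-symmetric distributions for two step approximations of random
variables. arXiv:2603.12767, 2026.

\bibitem{NP} M.-A. Nistor and I.~Popescu. Two-regime risk summaries under
convex loss: stability and computation. arXiv:2610.08821, 2026.

\bibitem{Pollard} D.~Pollard. Strong consistency of $k$-means clustering.
\emph{Ann. Statist.}, 9:135--140, 1981.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}.
Springer, 2009.

\bibitem{YoshidaIto} Y.~Yoshida and S.~Ito. Average sensitivity of Euclidean
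$k$-clustering. In \emph{Advances in Neural Information Processing Systems
35}, 2022.

\end{thebibliography}
\endgroup

\end{document}
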